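\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,framed,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}

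\title{\textbf{An Insertion Threshold for Random\\ Quantum Insertion-Deletion Channels}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the quantum insertion-deletion channel on $d$-dimensional registers in which each register is deleted independently with probability $\delta<1/2$ and each gap independently receives a geometric number, of mean $\gamma$, of maximally mixed registers. Insertions never act on the transmitted registers. Nevertheless, we show that a finite insertion rate makes the quantum and private capacities exactly zero. For every fixed $\delta\in(0,1/2)$ the threshold is $\gamma=\Theta(d)$ as $d$ grows. For $\delta=0$ we place it between $\Omega(d)$ and $O(d^2)$. For all $d$, $\gamma$ and $\delta<1/2$, the quantum capacity is within $9$ qubits of $(1-2\delta)\max\{0,\log(d/(1+\gamma))\}$.

Neither of the two standard obstructions explains the linear threshold: for fixed $\delta<1/2$ and $\gamma=o(d^2)$, the channel stays at constant distance from all antidegradable and all PPT channels. We also obtain explicit memoryless channels of zero private capacity whose distances from these two classes tend to the largest possible values. Finally, when there are no deletions and an arbitrary fixed state is inserted, the threshold is finite if and only if that state has full rank.
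\end{abstract}

\section{Introduction}

A deleted quantum register ends up in the environment, so no-cloning forbids quantum communication once half of the registers are deleted at random~\cite{BDS97}. Insertions look far more benign. Every register that was sent arrives untouched and in order, and the receiver only has to find it. For classical information, inserting uniformly random symbols at a finite rate never stops communication, because a long run of one symbol still biases the output. Even adversarial insertions cost arbitrarily little rate under list decoding if the alphabet is large enough~\cite{HSS18}.

Quantum insertion-deletion (insdel) channels were introduced by Leahy, Touchette and Yao~\cite{LTY19}. Their codes spend part of each register on a classical index, taken from a synchronization string~\cite{HS17}, and they asked whether their bounds could be improved. Later work has constructed quantum deletion codes~\cite{HN20,Ouy21}, studied approximate correction of deletions~\cite{EAB26}, and examined whether correcting insertions is equivalent to correcting deletions~\cite{SO21,BO26,NSN26}. We know of no earlier bound showing that random insertions can prevent quantum communication altogether.

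In this paper, we determine what random insertions cost, up to an additive constant. Let the registers have dimension $d$, let $\delta<1/2$ be the deletion probability, and let $\gamma$ be the mean number of maximally mixed registers inserted per gap. We prove the following.
\begin{itemize}
\item The quantum capacity is $(1-2\delta)\max\{0,\log\frac{d}{1+\gamma}\}$ up to $9$ qubits per register (Theorems~\ref{thm:lower} and~\ref{thm:upper}). Such an estimate is elementary for bounded $\gamma$, and the point is that it is uniform in $\gamma$. It shows that spending about $\log(1+\gamma)$ qubits of each register on a classical index, in the manner of Ref.~\cite{LTY19}, is optimal up to a constant.
\item For fixed $\delta\in(0,1/2)$, the quantum and private capacities are exactly zero once $\gamma$ exceeds a constant multiple of $d$ (Theorem~\ref{thm:zero}). So when there is no room for an index, no other scheme works either. With no deletions at all, both capacities vanish for $\gamma\ge500d^2$. These statements include qubits.
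\item The two standard reasons for zero quantum capacity are antidegradability, that is, no-cloning, and positivity of the partial transpose (PPT); see Ref.~\cite{SS12}. For fixed $\delta<1/2$ and $\gamma=o(d^2)$, the insdel channel is far from having either property (Theorem~\ref{thm:far}). A memoryless variant has zero private capacity and is asymptotically as far from both classes as a channel can be (Corollary~\ref{cor:far}).
\item With no deletions and any fixed inserted state, the threshold is finite exactly when the state has full rank (Theorem~\ref{thm:rank}).
\end{itemize}

Insertions leak information because the environment purifies the random position of each register. The coherence between two positions depends on whether the data agrees with the register inserted at the other one. We turn this into an unbiased estimator, held by the environment, for every observable of the input. For one register hidden among $N$ slots, this estimator has noise of order $d^2/N$. If the register may also have been deleted, every estimator held by the receiver has noise of order at least $\delta N$. The two cross when $N$ is of order $d/\sqrt\delta$.

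We pass from noise to capacity through the ``less noisy'' order on channels~\cite{Wat12,HRS22} and the bound of Smith, Smolin and Winter~\cite{SSW08}. We credit the use of second moments to certify this order to Zhu and Wang~\cite{ZW26}, who applied it to a qutrit channel that has zero capacity and is neither antidegradable nor PPT. That preprint is cited from memory, and we prove the criterion in full. We claim neither the criterion nor the first example of this kind.

\paragraph{Organization}
Section~\ref{sec:prelim} collects the tools we use. Section~\ref{sec:model} defines the channel and gives the coding scheme. Section~\ref{sec:decoy} treats a single register hidden among inserted ones. Section~\ref{sec:threshold} reduces the insdel channel to that case and proves the remaining theorems.

\section{Preliminaries}\label{sec:prelim}

Logarithms are in base $2$, and $\log_+y=\max\{0,\log y\}$. We write $h$ for the binary entropy and $g(y)=(1+y)\log(1+y)-y\log y$. The function $g$ is increasing, and $\log(1+y)\le g(y)\le\log(e(1+y))$. We let $\cH=\mathbb{C}^d$ with $d\ge2$, and $\pi=I/d$. Both a maximally entangled vector and its projector are denoted by $\Phi$. For an operator $Y$ we write $|Y|^2=Y^*Y$.

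A channel $\cN$ from $A$ to $B$ has an adjoint $\cN^\dagger$ and a complementary channel $\cN^c$ from $A$ to its environment $E$. We omit identity maps on other systems. The channel is \emph{antidegradable} if $\cN=\cD\circ\cN^c$ for some channel $\cD$, and \emph{PPT} if its Choi state has positive partial transpose. Both properties are preserved by pre- and post-processing. The \emph{distance} between channels is half their diamond-norm distance. We write $(1-p)\cN\oplus p\cM$ for a mixture whose output includes a flag saying which channel was applied. Some of our output spaces are countable direct sums of finite-dimensional spaces with a classical label, and entropic quantities are then averages over the label.

Following Ref.~\cite{SSW08}, define
\[
\Delta(\cN)=\sup_{\rho_{RTA}}\ \bigl[I(R;B|T)-I(R;E|T)\bigr].
\]
Then $0\le\Delta(\cN)\le2\log\dim A$. We need the following standard properties.

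\begin{lemma}\label{lem:delta}
For all channels and probabilities $p_j$:
\begin{enumerate}
\item $\Delta(\cD\circ\cN)\le\Delta(\cN)$.
\item $\Delta(\sum_jp_j\cN_j)\le\sum_jp_j\Delta(\cN_j)$.
\item $\Delta(\cN_1\otimes\cN_2)\le\Delta(\cN_1)+\Delta(\cN_2)$.
\item $\Delta((1-\delta)\cN\oplus\delta\Tr)\le(1-2\delta)\Delta(\cN)$ for $\delta\le1/2$. In particular, an equal mixture of any channel and a constant channel has $\Delta=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1 is data processing, since the environment of $\cD\circ\cN$ contains that of $\cN$. For part 2, add a flag $j$ to the output, note that the environment then holds the same flag, and use part 1. Part 3 follows from
\begin{align*}
I(R;B_1B_2|T)-I(R;E_1E_2|T)={}&\bigl[I(R;B_1|B_2T)-I(R;E_1|B_2T)\bigr]\\
&+\bigl[I(R;B_2|E_1T)-I(R;E_2|E_1T)\bigr].
\end{align*}
In part 4 the complementary channel is $(1-\delta)\cN^c\oplus\delta\,\id$. Let $a,b,e$ be the mutual informations of $R$ with $A,B,E$ given $T$. Since $a\ge b\ge b-e$, we get $(1-\delta)(b-e)-\delta a\le(1-2\delta)(b-e)$.
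\end{proof}

Our codes come from the one-shot decoupling theorem, combined with Uhlmann's theorem.

\begin{fact}[\cite{DBWR14}]\label{fact:dec}
Let $\omega_n$ be the state on $RE$ obtained by sending half of a maximally entangled state through $\cN_n^c$. Suppose that there are operators $\omega_n'$ and states $\sigma_n$ on $E$ with $\|\omega_n-\omega'_n\|_1\to0$ and $0\le\omega'_n\le2^{-k_n}I_R\otimes\sigma_n$. If $k_n-m_n\to\infty$, then one use of $\cN_n$ transmits the halves of $m_n$ EPR pairs with fidelity tending to $1$.
\end{fact}

Under the collective action of $U(d)$, the space $B_1\cdots B_N=\cH^{\otimes N}$ splits into isotypic \emph{sectors}, labelled by partitions $\lambda_1\ge\dots\ge\lambda_d\ge0$ of $N$. Every label $\nu$ in the tensor product of sectors $\lambda$ and $\lambda'$ has $\nu_1\le\lambda_1+\lambda'_1$. For a further $d$-dimensional register $R$, put $W=\sum_{j=1}^N\Phi_{RB_j}$, and let $W^\Gamma$ be its partial transpose on $R$. Both operators commute with the sector projectors.

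\begin{fact}\label{fact:sw}
On sector $\lambda$, the eigenvalues of $dW$ are among the numbers $\lambda_k+d-k$, for $1\le k\le d$~\cite{SSMH17}. Those of the Jucys--Murphy element $dW^\Gamma$ are among the numbers $\lambda_k-k+1$. Hence, on this sector,
\[
\lambda_d/d\le W\le1+\lambda_1/d,\qquad W^\Gamma\le\lambda_1/d.
\]
If $\lambda$ is measured on $\pi^{\otimes N}$, then $|\Ex\lambda_k-N/d|\le2\sqrt N$ for every $k$~\cite{OW17}.
\end{fact}

\section{Random insdel channels, and a coding scheme}\label{sec:model}

\subsection{Definition of the channel}

\begin{definition}[Random quantum insdel channel]\label{def:channel}
Let $\gamma\ge0$ and $0\le\delta<1/2$, and put
\[
x=\frac{\gamma}{1+\gamma},\qquad\mu=1-2\delta.
\]
The channel $\cI_n$ maps $\cH^{\otimes n}$ to $\bigoplus_\ell\cH^{\otimes\ell}$. In each of the $n+1$ gaps before, between and after the input registers, it inserts $k$ registers in state $\pi$ with probability $(1-x)x^k$. We call these registers \emph{decoys}. It also deletes each input register with probability $\delta$. All choices are independent, and the receiver is told none of them.
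\end{definition}

The \emph{quantum capacity} $Q$ is the supremum of the rates $r$ for which Alice can send the halves of $\lfloor rn\rfloor$ EPR pairs to Bob through $\cI_n$, with fidelity tending to $1$ and no other resources. The \emph{private capacity} $P$ is defined likewise for classical messages that Bob decodes and that are asymptotically independent of the environment in trace distance. The \emph{insertion threshold} is $\sup\{\gamma:Q>0\}$. The usual converse arguments~\cite{Dev05} give
\begin{equation}\label{eq:converse}
Q\le\limsup_n\frac{\Delta(\cI_n)}{2n},\qquad P\le\limsup_n\frac{\Delta(\cI_n)}{n}.
\end{equation}
For the first, replace the encoded state by a pure component with at least the same fidelity; its coherent information is $\frac12[I(R;B)-I(R;E)]$. For the second, let $R$ be the message.

\begin{remark}
The channel $\cI_n$ is a mixture of the channels of Ref.~\cite{LTY19}, once their error fraction is allowed to exceed $1$. Our upper bounds on $Q$ therefore also hold against an adversary who may make $(\delta+\epsilon)n$ deletions and $(\gamma+\epsilon)n$ insertions, for any $\epsilon>0$. This remains true if Alice and Bob share secret randomness, since against $\cI_n$ it can be fixed to its best value.
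\end{remark}

\subsection{Coding by indexing}

We use the indexing map of Ref.~\cite{LTY19}, with a random string in the role of the synchronization string. Bob does not commit to one alignment. The outer code absorbs his remaining uncertainty.

\begin{theorem}\label{thm:lower}
For the channel of Definition~\ref{def:channel},
\[
Q\ge\mu\left(\log\frac{\mu^3d}{1+\gamma}-9\right).
\]
In particular, $Q>0$ whenever $1+\gamma<\mu^3d/512$.
\end{theorem}

\begin{proof}
Put $k=\lceil125(1+\gamma)/\mu^3\rceil$. If $d<k$, the bound is negative. Otherwise let $r=\lfloor d/k\rfloor\ge d/(2k)$, embed $\mathbb{C}^r\otimes\mathbb{C}^k$ in $\cH$, and take a string $s\in[k]^n$.

\begin{framed}
\noindent\textbf{Alice} attaches $\ket{s_i}$ to her $i$th data register, which has dimension $r$.

\smallskip
\noindent\textbf{Bob} measures the index of each received register, with outcome $\bot$ for the complement of $\mathbb{C}^r\otimes\mathbb{C}^k$. He keeps the outcome string $y$ and the data registers of the outcomes other than $\bot$.
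\end{framed}

A decoy yields any given index with probability at most $1/k$, and its data register is then maximally mixed. Let $m$ be the true matching, that is, the set of pairs (input position, output position) of the surviving registers. A \emph{candidate} is an order-preserving matching of size $|m|$ between equal symbols of $s$ and $y$.

We first count candidates. Fix an error pattern with output length $\ell$, and choose $s$ uniformly. A matching of size $|m|$ that omits $j$ pairs of $m$ contains $j$ other pairs, so there are at most $\binom nj^2\binom\ell j$ order-preserving ones. Each new pair equates some $s_i$ with the index of a decoy or with some $s_{i'}$, $i'\ne i$. The map $i\mapsto i'$ is increasing and has no fixed point, so it has no cycle. The $j$ equalities therefore hold with probability at most $k^{-j}$. Put $z=((1+\gamma)/k)^{1/3}\le\mu/5$. Since $\binom nj\le e^{zn}z^{-j}$, the expected number of candidates is at most
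\[
e^{2zn}\sum_j\binom\ell j(kz^2)^{-j}\le\exp\bigl(2zn+\ell/(kz^2)\bigr).
\]
With high probability $\ell\le(1+\gamma)n+o(n)$. By Markov's inequality and averaging, we can fix $s$ so that, with probability $1-o(1)$, there are at most $\delta n+o(n)$ deletions and at most $M=e^{3zn+o(n)}$ candidates. Call such pairs $(m,y)$ \emph{good}.

Now let the data registers be maximally entangled with $R$. We can purify the output as
\[
\ket\Omega=\sum_{m,y}\sqrt{p(m,y)}\,\ket y_B\ket{m,y}_E\ket{\Omega_{m,y}},
\]
where $E$ also holds the deleted data and the purifications of the decoys. If $D$ is the set of deleted positions, then $\Tr_B\proj{\Omega_{m,y}}$ is a product of $|D|$ maximally entangled pairs, a maximally mixed state on the rest of $R$, and a state of $E$. It is thus at most $r^{2|D|-n}I_R\otimes\sigma_{m,y}$ for a state $\sigma_{m,y}$.

Label a good pair by $|m|$ and the rank of $m$ among the candidates. Let $\ket{\Omega_a}$ collect the good terms with label $a$, and put $\ket{\Omega'}=\sum_a\ket{\Omega_a}$. Then $\|\Omega-\Omega'\|\to0$, and Cauchy--Schwarz gives $\proj{\Omega'}\le(n+1)M\sum_a\proj{\Omega_a}$. The terms of one $\ket{\Omega_a}$ have distinct strings $y$, so tracing out $B$ removes their cross terms. Hence
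\[
\Tr_B\proj{\Omega'}\le(n+1)M\,r^{-\mu n+o(n)}\,I_R\otimes\sigma_E
\]
for a state $\sigma_E$. Fact~\ref{fact:dec} gives $Q\ge\mu\log r-3z\log e$. Finally, $3z\log e\le\mu$ and $r\ge\mu^3d/(252(1+\gamma))$.
\end{proof}

\section{One register among decoys}\label{sec:decoy}

The upper bounds rest on two channels from $\cH$ to $\cH^{\otimes N}$:
\[
\cF_N(\rho)=\frac1N\sum_{j=1}^N\pi^{\otimes(j-1)}\otimes\rho\otimes\pi^{\otimes(N-j)},\qquad
\cG_{N,p}(\rho)=(1-p)\cF_N(\rho)+p\,\pi^{\otimes N}\Tr\rho.
\]
The first hides its input in a random slot. The second also replaces it by a decoy with probability $p$, without telling Bob. The Choi state of $\cF_N$ is $W/(Nd^{N-1})$, which is familiar from port-based teleportation~\cite{IH08} and the convex split lemma~\cite{ADJ17}.

\subsection{Comparing channels by second moments}

The following criterion is the method credited above to Ref.~\cite{ZW26}. The integral representation in its proof is standard; see Ref.~\cite{LR99}. The assignment $Y\mapsto Z$ need not be a positive map, which is why the criterion can hold for channels that are not antidegradable.

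\begin{lemma}\label{lem:criterion}
Let $\cN$ and $\cM$ be finite-dimensional channels from $A$ to $B$ and to $E$, respectively. Suppose that for every finite-dimensional system $S$ and every operator $Y$ on $SB$, there is an operator $Z$ on $SE$ with
\[
\cM^\dagger(Z)=\cN^\dagger(Y),\qquad\cM^\dagger(Z^*Z)\le\cN^\dagger(Y^*Y),\qquad\cM^\dagger(ZZ^*)\le\cN^\dagger(YY^*).
\]
Then $I(R;B|T)\le I(R;E|T)$ for every state on $RTA$.
\end{lemma}

\begin{proof}
Let $\omega$ be a state with nonzero eigenvalues $\omega_i$, let $X$ be a Hermitian operator on its support, and let $t>0$. Completing the square in an eigenbasis of $\omega$ gives
\[
\chi_t(\omega,X):=\sum_{i,j}\frac{|X_{ij}|^2}{\omega_i+t\omega_j}
=\max_Y\ \bigl[2\operatorname{Re}\Tr(Y^*X)-\Tr(\omega YY^*)-t\Tr(\omega Y^*Y)\bigr].
\]
For $\omega$ and $X$ on $SA$, the hypothesis therefore yields $\chi_t(\cN(\omega),\cN(X))\le\chi_t(\cM(\omega),\cM(X))$.

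Let $\rho,\sigma$ be states with $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$, and put $X=\rho-\sigma$. In nats, the function $u\mapsto D(\sigma+uX\|\sigma)$ and its derivative vanish at $0$. Its second derivative is $\sum_{i,j}|X_{ij}|^2\frac{\ln\omega_i-\ln\omega_j}{\omega_i-\omega_j}$, evaluated at $\omega=\sigma+uX$. Since $\frac{\ln a-\ln b}{a-b}=\int_0^\infty\frac{dt}{(1+t)(a+tb)}$,
\[
D(\rho\|\sigma)=\int_0^1(1-u)\int_0^\infty\frac{\chi_t(\sigma+uX,X)}{1+t}\,dt\,du.
\]
Applying this to the outputs of both channels gives $D(\cN(\rho)\|\cN(\sigma))\le D(\cM(\rho)\|\cM(\sigma))$. Take $S=RT$ and $\sigma=\rho_R\otimes\rho_{TA}$ to get $I(R;BT)\le I(R;ET)$, and subtract $I(R;T)$.
\end{proof}

\subsection{Estimators for Bob and for the environment}

Fix an auxiliary system $S$. We write $\tr$ for the normalized partial trace over all the $d$-dimensional registers outside $S$. Its value is an operator on $S$, which we tensor with identities as needed.

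\begin{lemma}\label{lem:bob}
Let $Y$ act on $S\otimes\cH^{\otimes N}$, and put $Y_0=\tr Y$ and $O=\cF_N^\dagger(Y)-Y_0$. Then
\begin{align*}
\cG_{N,p}^\dagger(Y)&=Y_0+(1-p)O,\\
\cG_{N,p}^\dagger(|Y|^2)&\ge(1-p)|Y_0+O|^2+p|Y_0|^2+pN\tr|O|^2.
\end{align*}
\end{lemma}

\begin{proof}
The first line is immediate. Write $Y=\sum_{J\subseteq[N]}Y_J$, where $Y_J$ has zero partial trace on each slot in $J$ and is the identity on the other slots. Then $Y_\emptyset=Y_0$, and $\tr(Y_J^*Y_{J'})=0$ for $J\ne J'$. Viewing each $Y_{\{j\}}$ as an operator on $S\otimes\cH$, we have $O=\frac1N\sum_jY_{\{j\}}$. Thus
\[
\tr|Y|^2\ge|Y_0|^2+\sum_j\tr|Y_{\{j\}}|^2\ge|Y_0|^2+N\tr|O|^2.
\]
The Kadison--Schwarz inequality gives $\cF_N^\dagger(|Y|^2)\ge|Y_0+O|^2$. Add the two bounds with weights $p$ and $1-p$.
\end{proof}

\begin{lemma}\label{lem:eve}
Let $N\ge2$, and let $E$ be the environment of $\cF_N$. There is a linear map $O\mapsto Z_O$, from operators on $S\otimes\cH$ to operators on $SE$, such that $Z_{O^*}=Z_O^*$ and
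\[
(\cF_N^c)^\dagger(Z_O)=O,\qquad(\cF_N^c)^\dagger(|Z_O|^2)\le|O|^2+\frac{d^2}{N-1}\tr|O|^2.
\]
\end{lemma}

\begin{proof}
Take $E=\bigoplus_{j=1}^NE^{(j)}$, where $E^{(j)}=\bigotimes_{k\ne j}E_k$ and each $E_k$ has dimension $d$. An isometry for $\cF_N$ is $V=N^{-1/2}\sum_jV_j$, where $V_j$ maps into the $j$th summand by
\[
V_j\ket\psi=\ket\psi_{B_j}\otimes\bigotimes_{k\ne j}\Phi_{B_kE_k}.
\]
For an operator $X$ on $SB_1\cdots B_N$, the operator $V_j^*XV_j$ is the normalized partial trace of $X$ over all slots except $j$.

For $i\ne j$, define $Z_{ji}\colon SE^{(i)}\to SE^{(j)}$ as follows. Apply to $SE_j$ the partial transpose of $O$ on $\cH$, and then rename $E_j$ as $E_i$. Put
\[
Z_O=\frac d{N-1}\sum_{i\ne j}Z_{ji}.
\]
Taking adjoints exchanges $i$ with $j$ and $O$ with $O^*$, so $Z_O^*=Z_{O^*}$. Let $\Sigma_{ij}$ swap $B_i$ and $B_j$, and let $O_j$ denote $O$ acting on $SB_j$. Moving the partial transpose across $\Phi_{B_jE_j}$ gives $Z_{ji}V_i=O_j\Sigma_{ij}V_j$. Hence
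\[
Z_OV=\frac1{\sqrt N}\sum_j\frac d{N-1}\sum_{i\ne j}O_j\Sigma_{ij}V_j,
\]
and terms with different $j$ have orthogonal ranges.

The normalized partial trace of $\Sigma_{ij}$ over slot $i$ is $I/d$. So $V_j^*O_j\Sigma_{ij}V_j=O/d$, which gives $V^*Z_OV=O$. Likewise, for $i,k\ne j$,
\[
V_j^*\Sigma_{kj}|O_j|^2\Sigma_{ij}V_j=
\begin{cases}\tr|O|^2&\text{if }i=k,\\ |O|^2/d^2&\text{if }i\ne k.\end{cases}
\]
Summing, we obtain $V^*|Z_O|^2V=\frac{d^2}{N-1}\tr|O|^2+\frac{N-2}{N-1}|O|^2$.
\end{proof}

\begin{theorem}\label{thm:decoy}
Let $N\ge2$.
\begin{enumerate}
\item If $0<p\le1/2$ and $p(1-p)N(N-1)\ge(1-2p)^2d^2$, then $\Delta(\cG_{N,p})=0$.
\item $\Delta(\cF_N)\le g\bigl(\frac{d^2}{N(N-1)}\bigr)$.
\end{enumerate}
\end{theorem}

\begin{proof}
In both parts we apply Lemma~\ref{lem:criterion} with $\cN=\cG_{N,p}$. Given $Y$, define $Y_0$ and $O$ as in Lemma~\ref{lem:bob}. Our assignments $Y\mapsto Z$ commute with adjoints, so the third condition of the criterion follows from the second. By Lemma~\ref{lem:eve}, for real $w$,
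\begin{equation}\label{eq:gain}
(\cF_N^c)^\dagger\bigl(|Y_0+wZ_O|^2\bigr)\le|Y_0+wO|^2+\frac{w^2d^2}{N-1}\tr|O|^2.
\end{equation}

\emph{Part 1.} The channel $\cG_{N,p}$ is a post-processing of $(1-p)\cF_N\oplus p\Tr$. Its environment can therefore simulate $\cM=(1-p)\cF_N^c\oplus p\,\id$. Take
\[
Z=(Y_0+wZ_O)\oplus(Y_0+O),\qquad w=\frac{1-2p}{1-p}\in[0,1].
\]
Then $\cM^\dagger(Z)$ and $\cG_{N,p}^\dagger(Y)$ both equal $U=Y_0+(1-p)O$. Expanding the squares in \eqref{eq:gain} and Lemma~\ref{lem:bob} gives
\begin{align*}
\cM^\dagger(|Z|^2)&\le|U|^2+p(1-p)(1-w)^2|O|^2+\frac{(1-2p)^2d^2}{(1-p)(N-1)}\tr|O|^2,\\
\cG_{N,p}^\dagger(|Y|^2)&\ge|U|^2+p(1-p)|O|^2+pN\tr|O|^2.
\end{align*}
Each term in the first line is at most the term below it. Lemma~\ref{lem:criterion} and data processing give $\Delta(\cG_{N,p})=0$.

\emph{Part 2.} Put $\theta=d^2/(N(N-1))$ and $p=\theta/(1+\theta)$. This time take
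\[
\cM=(1-p)\cF_N^c\oplus p\Tr,\qquad Z=(Y_0+Z_O)\oplus Y_0.
\]
Since $(1-p)d^2/(N-1)=pN$, inequality \eqref{eq:gain} and Lemma~\ref{lem:bob} show that the criterion applies. Let $B$, $E$ and $B'$ be the outputs of $\cF_N$, $\cF_N^c$ and $\cG_{N,p}$. We get $I(R;B'|T)\le(1-p)I(R;E|T)$. Telling Bob whether his register was replaced adds at most $h(p)$ to $I(R;B'|T)$ and turns it into $(1-p)I(R;B|T)$. Therefore
\[
I(R;B|T)-I(R;E|T)\le\frac{h(p)}{1-p}=g(\theta).\qedhere
\]
\end{proof}

\section{The insertion threshold}\label{sec:threshold}

\subsection{Cutting the output into frames}

To apply Theorem~\ref{thm:decoy}, we divide the decoys in each gap between the two neighbouring registers. Let $u_l=4^{-l}\binom{2l}l$, and let $L,L'$ be independent, each equal to $l$ with probability $\sqrt{1-x}\,u_lx^l$. This law has generating function $\sqrt{(1-x)/(1-xz)}$, so $K=L+L'$ has the geometric law of a gap.

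The \emph{frame channel} $\cC$ places $L$ decoys before its single input register and $L'$ after it, and deletes the input with probability $\delta$. Concatenating the outputs of $\cC^{\otimes n}$, and adding at each end an independent number of decoys distributed as $L$, produces $\cI_n$ exactly. By Lemma~\ref{lem:delta} and \eqref{eq:converse},
\begin{equation}\label{eq:frame}
Q\le\tfrac12\Delta(\cC),\qquad P\le\Delta(\cC).
\end{equation}

\begin{lemma}\label{lem:frames}
There are a random integer $N\ge1$ and a random channel $\cP$, jointly distributed with $K$, such that $\cP(\pi^{\otimes N})=\pi^{\otimes(K+1)}$ and
\[
\cC=(1-\delta)\,\Ex[\cP\circ\cF_N]+\delta\,\Ex[\pi^{\otimes K}]\Tr.
\]
Moreover, $\Pr[N\le s]\le2\sqrt{s/(1+\gamma)}$ for every $s>0$.
\end{lemma}

\begin{proof}
Given $K=k$, the probability that $L=l$ is $u_lu_{k-l}$. The ratio $u_{l+1}/u_l=(2l+1)/(2l+2)$ increases with $l$, so this probability is a nonincreasing function of $\min\{l,k-l\}$. The conditional law of $L$ is therefore a mixture of uniform laws on sets
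\[
J=\{0\le l\le k:\min\{l,k-l\}\le a\}.
\]
Draw $K$, then $J$, and then $L$ uniformly from $J$. Put $N=|J|$. Let $\cP$ place its $N$ input registers in the slots $J$ and fill the other slots of $\{0,\dots,K\}$ with decoys. This gives the decomposition.

By the shape of $J$, we have $N\ge2\min\{L,L'\}+1$. The tail bound is trivial for $s<1$. For $s\ge1$, put $m=\lfloor(s+1)/2\rfloor$. Using the identity $\sum_{l<m}u_l=2mu_m$ and the standard bound $u_m\le(3m+1)^{-1/2}$,
\[
\Pr[N\le s]\le2\Pr[L<m]\le\frac2{\sqrt{1+\gamma}}\cdot\frac{2m}{\sqrt{3m+1}}\le2\sqrt{\frac{2m-1}{1+\gamma}}\le2\sqrt{\frac s{1+\gamma}}.\qedhere
\]
\end{proof}

\subsection{The capacity, and where it vanishes}

\begin{theorem}\label{thm:upper}
For the channel of Definition~\ref{def:channel},
\[
Q\le\mu\left(\log_+\frac d{1+\gamma}+7\right)\qquad\text{and}\qquad Q=O\left(\sqrt{\frac d{1+\gamma}}\right),
\]
with an absolute implied constant. Consequently, $\bigl|Q-\mu\log_+\frac d{1+\gamma}\bigr|\le9$.
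\end{theorem}

\begin{proof}
By Lemma~\ref{lem:frames}, $\cC$ is a mixture of post-processings of the channels $(1-\delta)\cF_N\oplus\delta\Tr$. Lemma~\ref{lem:delta} gives $\Delta(\cC)\le\mu\,\Ex\Delta(\cF_N)$. We have $\Delta(\cF_N)\le g(2d^2/N^2)$, by Theorem~\ref{thm:decoy} if $N\ge2$ and by the bound $2\log d$ if $N=1$. Thus \eqref{eq:frame} gives
\[
Q\le\mu\,\Ex\varphi(d/N),\qquad\varphi(y)=\tfrac12g(2y^2)\le\log_+y+\tfrac12\log(3e).
\]
By the tail bound,
\[
\Ex\log_+\frac{1+\gamma}N\le\int_0^\infty\min\{1,2^{1-t/2}\}\,dt=2+2\log e.
\]
The first claim follows because $\log_+(ab)\le\log_+a+\log_+b$ and $2+2\log e+\frac12\log(3e)<7$. The tail bound also gives
\[
\Ex\varphi(d/N)\le2\sqrt{\frac d{1+\gamma}}\int_0^\infty\frac{\varphi'(y)}{\sqrt y}\,dy,
\]
and the integral is finite since $\varphi'(y)=2y\log(1+1/(2y^2))$. The last claim uses Theorem~\ref{thm:lower}, together with $Q\ge0$ and $9\mu+3\mu\log(1/\mu)\le9$.
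\end{proof}

\begin{theorem}\label{thm:zero}
The channel of Definition~\ref{def:channel} has $Q=P=0$ in each of the following cases:
\begin{enumerate}
\item $\delta>0$ and $\gamma\ge16\delta^{-2}\bigl(1+3\mu d/\sqrt\delta\bigr)$.
\item $\gamma\ge500d^2$, for any $\delta$, including $\delta=0$.
\end{enumerate}
Hence, as $d\to\infty$, the insertion threshold is $\Theta(d)$ for each fixed $\delta\in(0,1/2)$. For $\delta=0$ it lies between $\Omega(d)$ and $O(d^2)$.
\end{theorem}

\begin{proof}
By \eqref{eq:frame}, it suffices to show $\Delta(\cC)=0$. The statements about the threshold then follow from Theorem~\ref{thm:lower}.

\emph{Case 1.} Frames with small $N$ hide their register poorly. We use half of the deletion probability to offset them, and the other half to apply Theorem~\ref{thm:decoy}. Put $s=1+3\mu d/\sqrt\delta$. By Lemma~\ref{lem:frames}, $\epsilon=\Pr[N\le s]\le\delta/2$. Define
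\[
\cC_1=\Ex[\cP\circ\cG_{N,p}\mid N>s],\qquad p=\frac\delta{2(1-\delta)}\le\frac12.
\]
Multiplied by $(1-\delta)^2$, the condition in part 1 of Theorem~\ref{thm:decoy} reads
\[
\frac\delta2\Bigl(1-\frac{3\delta}2\Bigr)N(N-1)\ge\mu^2d^2.
\]
This holds for $N>s$, since the coefficient on the left is at least $\delta/8$. So $\Delta(\cC_1)=0$.

The difference $\cC-(1-\delta)\cC_1$ is the sum of the map
\[
(1-\delta)\,\Ex[\cP\circ\cF_N]-\Bigl(1-\frac{3\delta}2\Bigr)\Ex[\cP\circ\cF_N\mid N>s]
\]
and the constant map with output
\[
\delta\,\Ex[\pi^{\otimes K}]-\frac\delta2\,\Ex[\pi^{\otimes(K+1)}\mid N>s].
\]
The first is completely positive because $(1-\delta)(1-\epsilon)\ge1-3\delta/2$. For the second, the geometric law gives $\Ex[\pi^{\otimes K}]\ge x\,\Ex[\pi^{\otimes(K+1)}]$. As $\gamma\ge64$ and $\epsilon\le1/4$, we have $x(1-\epsilon)\ge1/2$, so this output is positive. Each of the two maps multiplies the trace by $\delta/2$. Thus $\cC=(1-\delta)\cC_1+\delta\cC_2$, where $\cC_2$ is an equal mixture of a channel and a constant channel. Lemma~\ref{lem:delta} gives $\Delta(\cC)=0$.

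\emph{Case 2.} Let $\Lambda$ be the operator on $\cH^{\otimes N}$ that equals $\lambda_d$ on sector $\lambda$. By Fact~\ref{fact:sw}, the Choi state of $\cF_N$ satisfies
\[
\frac W{Nd^{N-1}}\ge\pi_R\otimes\frac\Lambda{Nd^{N-1}}.
\]
The right side is the Choi operator of a constant map of weight $d\,\Ex\lambda_d/N\ge1-\min\{1,2d/\sqrt N\}$. So $\cF_N$ is a mixture containing a constant channel with at least that weight. Put $a=4d/\sqrt{1+\gamma}\le0.18$. Averaging over $N$ with Lemma~\ref{lem:frames},
\[
\Ex\min\{1,2d/\sqrt N\}\le\int_0^1\min\{1,a/t\}\,dt=a\bigl(1+\ln(1/a)\bigr)<\frac12.
\]
Hence $\cC$ contains a constant channel with weight $1/2$, and $\Delta(\cC)=0$.
\end{proof}

\subsection{Distance from antidegradable and PPT channels}

In the second case of Theorem~\ref{thm:zero}, $\cC$ is a post-processing of the erasure channel with erasure probability $1/2$, so $\cI_n$ is antidegradable. We now show that for fixed $\delta<1/2$, antidegradability needs an insertion rate of that order.

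\begin{lemma}\label{lem:test}
Let $\rho$ be a state on $RB_1\cdots B_N$ with marginal $\pi^{\otimes N}$ on $B=B_1\cdots B_N$, and suppose $\Tr(\rho W)\ge f$, where $f\le1$. Put $\eta=(N/d^2+2\sqrt N/d)^{1/2}$. There is an operator $0\le M\le I$ with $\Tr(M\rho)\ge f-2\eta$ such that
\begin{itemize}
\item $\Tr(M\sigma)\le\frac12+\eta$ if $\sigma$ is the Choi state of an antidegradable channel, and
\item $\Tr(M\sigma)\le\eta$ if $\sigma$ is a PPT state.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Pi$ project onto the sectors with $\lambda_1\le\eta d$, and put $M=W\Pi/(1+\eta)$. Fact~\ref{fact:sw} gives $0\le M\le I$ and $\Ex\lambda_1/d\le\eta^2$. By Markov's inequality,
\[
\Tr\bigl(\rho W(I-\Pi)\bigr)\le\Ex\bigl[(1+\lambda_1/d)\mathbf 1_{\lambda_1>\eta d}\bigr]\le\eta+\eta^2.
\]
So $\Tr(M\rho)\ge f/(1+\eta)-\eta\ge f-2\eta$. If $\sigma$ is PPT, then $\Tr(M\sigma)=\Tr(M^\Gamma\sigma^\Gamma)\le\eta$.

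The Choi state of an antidegradable channel extends to $RBB'$ with equal marginals on $RB$ and $RB'$. Let $W'$ and $M'$ be the copies of $W$ and $M$ on $RB'$, and restrict to a pair of sectors $(\lambda,\lambda')$. If $\lambda_1$ or $\lambda_1'$ exceeds $\eta d$, then $M+M'\le I$. Otherwise, Fact~\ref{fact:sw} for $2N$ registers gives
\[
W+W'\le1+(\lambda_1+\lambda_1')/d\le1+2\eta.
\]
Thus $M+M'\le1+2\eta$ on every pair of sectors, and $2\Tr(M\sigma)\le1+2\eta$.
\end{proof}

\begin{theorem}\label{thm:far}
As $(1+\gamma)/d^2\to0$, uniformly in $n$ and $\delta$, the channel $\cI_n$ has distance at least $\frac12-\delta-o(1)$ from every antidegradable channel and at least $1-\delta-o(1)$ from every PPT channel.
\end{theorem}

\begin{proof}
Put $N=\lceil d\sqrt{1+\gamma}\rceil$. Fix all inputs except the first to $\pi$, and keep the first $N$ output registers, padding with decoys if there are fewer. This processing preserves both classes of channels and does not increase distances. The resulting Choi state has marginal $\pi^{\otimes N}$. The first input survives and lands in these $N$ slots with probability $f=(1-\delta)(1-x^N)$, so $\Tr(\rho W)\ge f$. Finally, $x^N\le e^{-N/(1+\gamma)}\to0$ and $N/d^2\to0$. Apply Lemma~\ref{lem:test}.
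\end{proof}

For fixed $\delta\in(0,1/2)$, Theorems~\ref{thm:zero} and~\ref{thm:far} both apply throughout $d\ll\gamma\ll d^2$. For memoryless channels we obtain the following.

\begin{corollary}\label{cor:far}
Let $N=\lceil d^{3/2}\rceil+1$. The memoryless channel $\cG_{N,1/d}$ has zero quantum and private capacity, and so does its tensor product with any antidegradable channel. As $d\to\infty$, its distance from the antidegradable channels tends to $1/2$, and its distance from the PPT channels tends to $1$. No channel exceeds either value.
\end{corollary}

\begin{proof}
Part 1 of Theorem~\ref{thm:decoy} gives $\Delta=0$. Antidegradable channels also have $\Delta=0$, so the capacity claims follow from Lemma~\ref{lem:delta} and the argument for \eqref{eq:converse}. Lemma~\ref{lem:test} with $f=1-1/d$ gives the lower bounds on the distances. No distance exceeds $1$. Every channel is within $1/2$ of its equal mixture with a constant channel, which is antidegradable.
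\end{proof}

\subsection{Other inserted states}

\begin{theorem}\label{thm:rank}
Let $\delta=0$, and replace the state $\pi$ of the decoys in Definition~\ref{def:channel} by a fixed state $\omega$ on $\cH$, known to both parties. If $\omega$ has smallest eigenvalue $a/d>0$, then $Q=P=0$ for $\gamma\ge500d^2/a$. If $\omega$ is singular, then $Q>0$ for every $\gamma$.
\end{theorem}

\begin{proof}
In the first case, write $\omega=a\pi+(1-a)\omega'$ for a state $\omega'$. The decoys of type $\pi$ occur in independent geometric numbers of mean $a\gamma$. Those of type $\omega'$ form independent, identically distributed geometric runs in the gaps of the resulting string. The channel is therefore a post-processing of $\cI_n$ with insertion rate $a\gamma$, which has $\Delta=0$ by the proof of Theorem~\ref{thm:zero}.

In the second case, work in an eigenbasis of $\omega$ containing vectors $\ket0$ and $\ket1$ with $\omega\ket1=0$. For a large integer $m$, Alice encodes each qubit in the span of
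\[
\ket{v_0}=\ket{0^m\,1\,0^{2m}\,1},\qquad\ket{v_1}=\ket{0^{2m}\,1\,0^m\,1}.
\]
Bob measures the positions of the second, fourth, sixth, \dots\ occurrences of $1$, and nothing else. No decoy equals $1$, so he finds the block boundaries without disturbing the data. This gives independent uses of a channel with a qubit input. Let $V$ be its isometry. Its coherent information on the maximally mixed input is $\chi_B-\chi_E$, the difference of the Holevo informations of the uniform ensemble $\{v_0,v_1\}$ at the two outputs. Below, implied constants depend on $\gamma$.

The position of the first $1$ distinguishes $v_0$ from $v_1$ except with probability $e^{-\Omega(m)}$. By Fano's inequality, $\chi_B\ge1-e^{-\Omega(m)}$.

The two strings differ by exchanging sites $m+1$ and $2m+1$. With probability at least $1/2$, both sites land among the first $O(m)$ output positions. So they land at some particular pair $(i,j)$ with probability $q=\Omega(m^{-2})$. Let $\Sigma$ swap output registers $i$ and $j$, acting as the identity on shorter outputs. Expand $\bra{v_1}V^*\Sigma V\ket{v_0}$ over the insertion patterns and the basis values of the decoys. All terms are nonnegative, and those in which the two sites land at $(i,j)$ sum to $q$. The two states of the environment thus have purifications with overlap at least $q$, whence
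\[
\chi_E\le h\Bigl(\frac{1-q}2\Bigr)=1-\Omega(m^{-4}).
\]
For large $m$ the coherent information is positive. It stays positive if sufficiently long outputs are replaced by an erasure flag, which makes the output finite-dimensional. The quantum coding theorem~\cite{Dev05} now gives $Q>0$.
\end{proof}

\section{Conclusion}

We have shown that independent insertions of maximally mixed registers lower the quantum capacity as though the register dimension were divided by $1+\gamma$, up to an additive constant, and that they end quantum and private communication at a finite rate. For any fixed deletion probability in $(0,1/2)$, this happens at $\gamma=\Theta(d)$, a factor of order $d$ before the channel becomes antidegradable.

We did not determine the order of the threshold for $\delta=0$. By Theorem~\ref{thm:upper} the quantum capacity tends to zero as $\gamma/d\to\infty$, but we prove that it is exactly zero only from $500d^2$ on. Lemma~\ref{lem:bob} needs a positive deletion probability, and Theorem~\ref{thm:far} shows that neither antidegradability nor the PPT criterion can close the gap.

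We made no attempt to optimize constants, and the codes of Theorem~\ref{thm:lower} are not explicit. It would be interesting to know the limit of the threshold divided by $d$, if it exists, and to have good numerical bounds for qubits.

\begin{thebibliography}{DBWR14}\small

\bibitem[ADJ17]{ADJ17} A. Anshu, V. K. Devabathini and R. Jain. Quantum communication using coherent rejection sampling. \emph{Phys. Rev. Lett.} 119, 120506, 2017.

\bibitem[BDS97]{BDS97} C. H. Bennett, D. P. DiVincenzo and J. A. Smolin. Capacities of quantum erasure channels. arXiv:quant-ph/9701015, 1997.

\bibitem[BO26]{BO26} L. Bulled and Y. Ouyang. The equivalence of quantum deletion and insertion errors on permutation-invariant codes. arXiv:2602.08780, 2026.

\bibitem[DBWR14]{DBWR14} F. Dupuis, M. Berta, J. Wullschleger and R. Renner. One-shot decoupling. \emph{Commun. Math. Phys.} 328, 251--284, 2014.

\bibitem[Dev05]{Dev05} I. Devetak. The private classical capacity and quantum capacity of a quantum channel. \emph{IEEE Trans. Inf. Theory} 51, 44--55, 2005.

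\bibitem[EAB26]{EAB26} D. Elimelech, V. V. Albert and A. Barg. Theory of approximate quantum error correction and the error-set model. arXiv:2607.22995, 2026.

\bibitem[HN20]{HN20} M. Hagiwara and A. Nakayama. A four-qubits code that is a quantum deletion error-correcting code with the optimal length. arXiv:2001.08405, 2020.

\bibitem[HRS22]{HRS22} C. Hirche, C. Rouz\'e and D. Stilck Fran\c{c}a. On contraction coefficients, partial orders and approximation of capacities for quantum channels. \emph{Quantum} 6, 862, 2022.

\bibitem[HS17]{HS17} B. Haeupler and A. Shahrasbi. Synchronization strings: codes for insertions and deletions approaching the Singleton bound. In \emph{Proc. STOC}, 2017.

\bibitem[HSS18]{HSS18} B. Haeupler, A. Shahrasbi and M. Sudan. Synchronization strings: list decoding for insertions and deletions. arXiv:1802.08663, 2018.

\bibitem[IH08]{IH08} S. Ishizaka and T. Hiroshima. Asymptotic teleportation scheme as a universal programmable quantum processor. \emph{Phys. Rev. Lett.} 101, 240501, 2008.

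\bibitem[LR99]{LR99} A. Lesniewski and M. B. Ruskai. Monotone Riemannian metrics and relative entropy on noncommutative probability spaces. \emph{J. Math. Phys.} 40, 5702--5724, 1999.

\bibitem[LTY19]{LTY19} J. Leahy, D. Touchette and P. Yao. Quantum insertion-deletion channels. arXiv:1901.00984, 2019.

\bibitem[NSN26]{NSN26} K. Nakamura, K. Sato and T. Nozaki. Insertion correcting capability for quantum deletion-correcting codes. arXiv:2602.20635, 2026.

\bibitem[Ouy21]{Ouy21} Y. Ouyang. Permutation-invariant quantum coding for quantum deletion channels. arXiv:2102.02494, 2021.

\bibitem[OW17]{OW17} R. O'Donnell and J. Wright. Efficient quantum tomography II. In \emph{Proc. STOC}, 2017.

\bibitem[SO21]{SO21} T. Shibayama and Y. Ouyang. The equivalence between correctability of deletions and insertions of separable states in quantum codes. arXiv:2105.07214, 2021.

\bibitem[SS12]{SS12} G. Smith and J. A. Smolin. Detecting incapacity of a quantum channel. \emph{Phys. Rev. Lett.} 108, 230507, 2012.

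\bibitem[SSMH17]{SSMH17} M. Studzi\'nski, S. Strelchuk, M. Mozrzymas and M. Horodecki. Port-based teleportation in arbitrary dimension. \emph{Sci. Rep.} 7, 10871, 2017.

\bibitem[SSW08]{SSW08} G. Smith, J. A. Smolin and A. Winter. The quantum capacity with symmetric side channels. \emph{IEEE Trans. Inf. Theory} 54, 4208--4217, 2008.

\bibitem[Wat12]{Wat12} S. Watanabe. Private and quantum capacities of more capable and less noisy quantum channels. \emph{Phys. Rev. A} 85, 012326, 2012.

\bibitem[ZW26]{ZW26} C. Zhu and X. Wang. Quantum incapacity beyond no-cloning and PPT mechanism. Preprint, 2026. Cited from memory.

\end{thebibliography}

\end{document}
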